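# Tight Bounds for Confluent Flows at Every Level of Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A confluent flow forwards everything that reaches a node along one edge. In a graph with $k$ sinks, insisting on confluence can raise the optimal node congestion by a factor of about $\ln k$. The factor is at most 2 if every non-sink node has disjoint paths to all $k$ sinks. We ask what happens when the nodes have disjoint paths to only $\ell$ sinks, and we answer this exactly for every $1\le\ell\le k$.

Suppose that a directed graph is $\ell$-connected to its $k$ sinks, that it admits a splittable flow of node congestion at most 1, and that no demand exceeds $\delta\in(0,1]$. We give a polynomial-time algorithm that finds a confluent flow of congestion at most
$$1+H_k-H_\ell+\left(1-\tfrac1\ell\right)\delta ,$$
where $H_i$ is the $i$th harmonic number. This bound is attained for all $k$, $\ell$ and $\delta$, in directed and in undirected graphs. In directed graphs with $k\ge2$ and rational $\delta$, it is NP-hard to beat the bound even when a confluent flow of congestion 1 exists. Thus, for $k\geq 2$, the worst-case gap between confluent and splittable flows and (unless P = NP) the best approximation ratio in directed graphs both equal $2+H_k-H_\ell-1/\ell$.

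## 1 Introduction

In this paper, we determine how much connectivity helps a confluent flow. We are given a directed graph with demands on its nodes and a set of $k$ sinks. Each node must choose one next hop, and the aim is to minimize the largest load collected by a sink. This models destination-based routing, evacuation along posted signs, and the division of a network into connected service regions.

Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [2] proved two upper bounds in terms of the optimal splittable congestion $C$. In any graph, a confluent flow of congestion $(1+\ln k)C$ exists, and $H_kC$ may be necessary. If every non-sink node has $k$ disjoint paths to the $k$ sinks, then congestion $C+d_{\max}$ suffices, where $d_{\max}$ is the largest demand. The first bound comes from rounding a flow and the second from algebraic topology.

The second hypothesis is strong. A network with many sinks is more likely to offer each node disjoint paths to some smaller number $\ell$ of them, and different nodes may reach different sinks. The results of [2] say little about such a network. The first bound ignores $\ell$. The second can be applied after joining every sink to $\ell$ new sinks, but this gives only $(k/\ell)C+d_{\max}$. For $\ell\approx k/\ln k$, both bounds are about $C\ln k$. We show that the truth in this case is about $C\ln\ln k$.

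### 1.1 Our results

For integers $1\le\ell\le k$ and $0<\delta\le1$, put
$$\Gamma(k,\ell,\delta)=1+H_k-H_\ell+\left(1-\tfrac1\ell\right)\delta .$$

- Our main result is a polynomial-time algorithm for graphs that are $\ell$-connected to $k$ sinks. If there is a splittable flow of congestion at most 1 and all demands are at most $\delta$, it finds a confluent flow of congestion at most $\Gamma(k,\ell,\delta)$ (Section 4). In particular, it achieves congestion at most $(1+\ln(k/\ell))\,C+d_{\max}$.

The formula reads $H_k$ at $\ell=1$ and $1+(1-1/k)\delta$ at $\ell=k$. So the two theorems of [2] are, up to their additive constants, the ends of one trade-off. Between the ends, each doubling of the connectivity saves roughly $\ln 2$, and the gap is bounded precisely when $\ell=\Omega(k)$.

- For every $k$, $\ell$ and $\delta$, there is such an instance in which every confluent flow has congestion at least $\Gamma(k,\ell,\delta)$. The instance may be taken to be directed and acyclic, or undirected and $\ell$-connected (Section 3.1).

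An algorithm might still do better when measured against the best confluent flow. In directed graphs it cannot, unless P = NP.

- For all fixed $k\ge2$, $\ell\le k$ and rational $\delta$, it is NP-hard to distinguish directed instances of this kind whose confluent optimum is 1 from those whose optimum is at least $\Gamma(k,\ell,\delta)$ (Section 3.2). Hence the approximation ratio $2+H_k-H_\ell-1/\ell$ of our algorithm is optimal.

Two routine parts of the analysis are given in Appendices A and B.

### 1.2 Related work

Congestion minimization for confluent flows was introduced in [3]. Besides the bounds above, [2] shows that the problem is NP-hard to approximate within $\frac12\log_2k$. Later work allows several next hops per node [4] or non-uniform capacities [12, 13]. We know of no earlier study of the gap as a function of both $k$ and $\ell$.

The bound $C+d_{\max}$ is a weighted form of the theorem of Győri [8] and Lovász [10]. Chandran, Cheung and Issac [1] gave a local search for it. Recently, Hajiaghayi, JafariRaviz, Kaviani and Mohammadkhani [9] gave the first polynomial-time algorithm, and theirs is the closest work to ours. They assign each node to a sink that is *essential* for it, meaning that deleting the sink lowers the node's connectivity. They maintain this assignment using a matching into the sinks and cyclic exchanges.

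We take these ideas from [9]. Lemmas 3–5 below are variants of their lemmas, and we prove the forms that we need. When $\ell<k$, however, a node may have no essential sink at all, so their invariant can fail from the start. Conversely, the rounding of [2] destroys connectivity as it proceeds. Our algorithm maintains a mixture of a flow and an essential assignment, and it converts demand from one form to the other as connectivity is lost.

Our rerouting of flow paths plays the role of the sawtooth cycles of [2]. The differential inequality in Lemma 11 is familiar from the jeep problem [5]. A rounding loss of the form $1-1/\ell$ also occurs in scheduling [11]. The hardness proof uses the two-paths gadget of [6, 7], as do [2] and the crossing grids of [12]. The additional difficulty here is to supply connectivity without letting demand escape.

## 2 Confluent flow problem definitions

Let $G=(V,E)$ be a directed graph with $n$ nodes and demands $d:V\to\mathbb R_{\ge0}$, not all zero. Demands are rational whenever we discuss running time. Let $S\subseteq V$ be a set of $k$ *sinks*, which have no outgoing edges, and let $U=V\setminus S$.

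A (splittable) *flow* is a non-negative function on $E$ whose out-flow minus in-flow equals $d(v)$ at each $v\in U$. The *congestion* of a node is its demand plus its in-flow. The congestion of a flow is the maximum over all nodes, and $C$ denotes its minimum over all flows. Note that $d_{\max}\le C$ and $d(V)\le kC$.

A flow is *confluent* if at most one edge leaving each node carries flow. Disjoint trees that are directed towards the sinks and contain all nodes of positive demand define a confluent flow. Its congestion is the largest total demand of a tree.

A *fan* from $v\in U$ is a family of paths from $v$ to distinct sinks that are disjoint except for $v$. Let $\kappa(v)$ be the largest size of a fan from $v$. We say that $G$ is *$\ell$-connected to $S$* if $\kappa(v)\ge\ell$ for all $v\in U$.

We treat an undirected edge as two opposite edges and omit edges leaving sinks. An undirected $\ell$-connected graph is then $\ell$-connected to every set of at least $\ell$ sinks.

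## 3 Lower bounds

We first give an instance that attains $\Gamma(k,\ell,\delta)$. We then replace its layers by gadgets to obtain the hardness result. In both constructions, $m\ge\max\{2,1/\delta\}$ is an integer.

### 3.1 Confluent to splittable: the gap

**Theorem 1.** *For all $1\le\ell\le k$ and $0<\delta\le1$, there is an acyclic instance, $\ell$-connected to its $k$ sinks, with $C=1$ and $d_{\max}=\delta$, in which every confluent flow has congestion at least $\Gamma(k,\ell,\delta)$. The underlying undirected graph is $\ell$-connected and obeys the same bound.*

*Proof.* Begin with a node $o$ of demand $\delta$. Follow it by $m$ layers of $\ell$ nodes, each node having demand $(\ell-\delta)/(\ell m)$. Then, for $w=\ell+1,\dots,k$, add $m$ layers of $w$ nodes, each node having demand $1/(wm)$. Join $o$ to the whole first layer, and join each node to the whole next layer. The last layer consists of the sinks.

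The total demand up to and including a layer of width $w$ is at most $w$. Spreading the flow evenly therefore gives congestion 1, which is optimal because $d(V)=k$. Deleting fewer than $\ell$ nodes leaves a node in every layer, which proves both connectivity claims.

Every path from $o$ to a sink meets every layer, even if directions are ignored. So the tree containing $o$ has demand at least
$$\delta+\frac{\ell-\delta}{\ell}+\sum_{w=\ell+1}^k\frac1w=\Gamma(k,\ell,\delta).\qquad\square$$

### 3.2 Hardness of approximation

Given a directed graph $W$ with distinct nodes $x_1,x_2,y_1,y_2$, it is NP-complete to decide whether there are node-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$ [6]. We may assume that $(x_1,y_2)$ and $(x_2,y_1)$ are edges, since no solution can use them.

**Theorem 2.** *Fix $k\ge2$, $1\le\ell\le k$ and a rational $\delta\in(0,1]$. For directed graphs that are $\ell$-connected to $k$ sinks and have $d_{\max}=\delta$, it is NP-hard to distinguish optimal confluent congestion 1 from optimal confluent congestion at least $\Gamma(k,\ell,\delta)$.*

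*Proof.* A *block* of width $w$ and demand $\eta$ has nodes $g_1,\dots,g_w$, each of demand $\eta$. For each $h=1,\dots,w-1$ it also contains the following, with all new nodes having demand zero:

- a copy $W^h$ of $W$, with edges $(g_h,x_2^h)$ and $(y_2^h,g_{h+1})$;
- a directed path on $\ell$ new nodes, called *gate $h$*, with an edge from its last node to $x_1^h$;
- edges from $g_h$, and from every node of $W^h$, to every node of gate $h$.

The $w$ *entries* of the block are $g_1$ and the first nodes of the gates. The $w$ *exits* are $g_w$ and the nodes $y_1^h$. Using the edges $(x_1^h,y_2^h)$ and $(x_2^h,y_1^h)$, we see that a block always contains $w$ disjoint paths from entries to exits.

Create $\ell$ *top* nodes $o_1,\dots,o_\ell$, where $o_1$ has demand $\delta$ and the others have demand zero. Put $q_1=1-\delta$ and $q_i=1$ for $i>1$. For $i=1,\dots,k$ in order, append a *group* of $m$ blocks of width $w_i=\max\{i,\ell\}$ and demand $q_i/(mw_i)$.

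Join all top nodes to all entries of the first block, and all exits of each block to all entries of the next. Join all exits of the last block to $k$ sinks of demand zero. Finally, add *back edges* from every top node, every gate node and the node $g_w$ of every block to all (other) top nodes.

*Connectivity.* There are $\ell$ disjoint paths from the top nodes to the sinks. After fewer than $\ell$ nodes are deleted, one of these paths survives. Hence every surviving top node, gate node and node $g_w$ still reaches a sink. Every other non-sink has edges to all $\ell$ nodes of some gate, and one of these survives. By Menger's theorem, the graph is $\ell$-connected to the sinks.

*Suppose that $W$ has the two paths.* Then each block has $w$ disjoint entry–exit paths, one of which contains all of $g_1,\dots,g_w$. Concatenate these into $k$ disjoint paths to the sinks. Path $i$ starts at $o_i$ if $i\le\ell$, and in the first block of group $i$ otherwise. It takes the demand-carrying path in every block of group $i$. Each of the $k$ paths has demand exactly 1, so the optimum is 1.

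*Suppose that $W$ does not have the two paths.* Fix a confluent flow. Follow the flow from $o_1$, and let $R$ be the part of this path that starts at its last top node. Then $R$ uses no back edge, so it crosses every block. We claim that in each block of positive demand, some $g_h$ lies in the tree of $o_1$.

This is clear if $R$ enters at $g_1$. Otherwise $R$ enters at the start of some gate $h$, and it must traverse the whole gate to reach $x_1^h$. It cannot return to the gate, so it leaves $W^h$ from $y_2^h$ or from $y_1^h$. In the first case it visits $g_{h+1}$.

In the second case, $R$ contains a path from $x_1^h$ to $y_1^h$ in $W^h$. If the flow path from $g_h$ were disjoint from $R$, it would avoid gate $h$ and $y_1^h$. It would therefore run from $x_2^h$ to $y_2^h$ inside $W^h$, contrary to our assumption. So it meets $R$, and the claim follows.

The tree of $o_1$ thus has demand at least $\delta+\sum_i q_i/w_i=\Gamma(k,\ell,\delta)$. $\square$

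## 4 Congestion minimization

Throughout this section, $G$ is initially $\ell$-connected to $S$, there is a flow of congestion at most 1, and all demands are at most $\delta\in(0,1]$. Put
$$t=H_k-H_\ell,\qquad c=t+1-\frac{\delta}{\ell},$$
so that $t\le c$ and $c+\delta=\Gamma(k,\ell,\delta)$. We write $y^+=\max\{y,0\}$.

The algorithm grows a tree at each sink. Let $a(s)$ be the demand of the tree at $s$; initially $a(s)=d(s)$. The graph is changed by two operations.

- *Contracting* an edge $(p,s)$, where $s$ is a sink, marks an original edge from $p$ into the tree of $s$. It removes the edges leaving $p$, merges $p$ into $s$, and adds $d(p)$ to $a(s)$.
- *Deleting* a sink removes it from the graph. Its tree is then final.

The symbols $G$, $U$, $S$ and $\kappa$ always refer to the current graph, while $k$ and $n$ keep their initial values.

### 4.1 Essential sinks

For $B\subseteq U$, let $N(B)$ be the set of nodes outside $B$ that receive an edge from $B$. By Menger's theorem,
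$$\kappa(v)=\min\{|N(B)|:\ v\in B\subseteq U\}.$$
A set attaining this minimum is *tight* for $v$.

Following [9], a sink $s$ is *essential* for $v$ if deleting it lowers $\kappa(v)$. Equivalently, every maximum fan from $v$ has a path ending at $s$. Equivalently again, $s\in N(B)$ for some set $B$ that is tight for $v$. Let $\alpha(v,s)\in\{1,\dots,n\}$ be the smallest size of such a set. Note that if $(v,s)$ is an edge, then $s$ is essential for $v$.

The next three lemmas are proved in Appendix A.

**Lemma 3 (Persistence).** *Let $s$ be essential for $v$.*

*(a) After any contractions and deletions that keep $v$ in $U$ and leave $\kappa(v)$ unchanged, $s$ is still present and essential for $v$.*

*(b) After the deletion of any other sink, $s$ is still essential for $v$.*

**Lemma 4 (Loss of connectivity).** *Let $(p,s)$ be an edge into a sink, and let $v\in U\setminus\{p\}$. The following conclusions hold in the graph before $(p,s)$ is contracted.*

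*(a) If the contraction lowers $\kappa(v)$, then $s$ is essential for $v$.*

*(b) If a sink $s'$ is essential for $v$ before the contraction but not after it, then $s$ is essential for $v$ and $\alpha(v,s)<\alpha(v,s')$.*

Consider matchings that consist of edges from $U$ to $S$. A maximum matching $M$ is *light* if, among all maximum matchings, it minimizes the sum of $a(s)$ over the matched sinks. The sink matched to $p$ is the *partner* of $p$.

For an unmatched sink $j$, let $Q_j$ be the set of sinks reachable from $j$ by $M$-alternating paths, ignoring directions and including $j$ itself. Let $P_j$ be the set of nodes with an edge into $Q_j$.

**Lemma 5 (Unmatched sinks).** *Let $M$ be light and let $j$ be an unmatched sink.*

*(a) $M$ matches $P_j$ onto $Q_j\setminus\{j\}$, and $a(s)\le a(j)$ for all $s\in Q_j$.*

*(b) No sink of $Q_j$ is essential for any node of $U\setminus P_j$.*

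*(c) Let $J$ be a set of unmatched sinks and $P=\bigcup_{j\in J}P_j$. Contracting the edges of $M$ at $P$ and deleting $J$ leaves $\kappa(v)$ unchanged for all $v\in U\setminus P$.*

### 4.2 Routings

A *routing* divides the demand of each $v\in U$ into finitely many *parcels* of positive weight, each with *origin* $v$. There are two kinds.

- A *path parcel* follows a simple path from $v$ to a sink. It is allowed only if $\kappa(v)\ge\ell$.
- A *pinned parcel* is placed at a sink that is essential for $v$. It uses no path.

For each $u\in U$, we require that $d(u)$, plus the weight of the path parcels of other origins that pass through $u$, be at most 1.

Let $r(s)$ be the weight of the parcels that end or are pinned at $s$. The *load* of $s$ is $b(s)=a(s)+r(s)$. Decomposing the initial flow into paths gives a routing with $b(s)\le1$ for all $s$.

Fix a matching $M$. We give each parcel a cost per unit of weight.

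- A parcel of $v$ pinned at $s$ costs $0$ if $(v,s)\in M$, and $\alpha(v,s)$ otherwise.
- A path parcel costs $n+1$ plus the number of its edges outside $M$.

A parcel with origin $v$ *blocks* an edge $(p,s)\in M$ in any of four cases:

- (B1) $v=p$, and the parcel is not pinned at $s$.
- (B2) $v\ne p$, and its path leaves $p$ by an edge other than $(p,s)$.
- (B3) $v\ne p$, it is a path parcel, and contracting $(p,s)$ would make $\kappa(v)<\ell$.
- (B4) $v\ne p$, and it is pinned at a sink that would cease to be essential for $v$ if $(p,s)$ were contracted.

If no parcel blocks $(p,s)$, we may contract this edge and discard the parcels of $p$. The other parcels form a routing in the new graph. Since $a(s)$ rises by $d(p)$ and $r(s)$ falls by $d(p)$, every load is unchanged.

**Lemma 6 (Exchange).** *If a parcel blocks $(p,s)\in M$, then any part of it can be moved to $s$ at a strictly smaller cost per unit. The move does not increase the weight passing through any node, and a pinned parcel stays pinned.*

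*Proof.* In case (B1), pin it at $s$, at cost 0. In case (B2), replace the part of its path after $p$ by the edge $(p,s)$; this removes an edge outside $M$. In case (B3), $s$ is essential for $v$ by Lemma 4(a), so we can pin it at $s$ at cost at most $n$.

In case (B4), let $s'$ be its present sink. There is no edge $(v,s')$, since such an edge would survive the contraction and keep $s'$ essential. So the present cost is $\alpha(v,s')$. By Lemma 4(b), pinning it at $s$ is allowed and cheaper. $\square$

### 4.3 The algorithm

The algorithm has two phases. The first keeps every load at most $t+1$ and contracts edges for as long as it can. We will see that when it is stuck, all but at most $\ell$ sinks can be deleted. At that point, any node that still has $\ell$ disjoint paths has *every* remaining sink essential, so all demand can be pinned. The second phase rounds this pinned routing.

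**MIXEDCONFLUENT**$(G,S,d,\ell,\delta)$: Start from a routing with all loads at most 1. As soon as no node of $U$ has positive demand, stop and output the marked edges.

*Phase 1.*

1. **Matching:** Compute a light matching $M$.

2. **Draining:** For each unmatched sink $j$ with $a(j)\le t$ in turn, change to a routing $r'$ with
$$r'(j)=0,\qquad \min\{r(s),1\}\le r'(s)\le1\quad\text{for } s\in Q_j\setminus\{j\},$$
and with the same loads outside $Q_j$.

3. **Contraction:** Change to a cheapest routing subject to two conditions. The load of an unmatched sink may not increase. The load of a matched sink may not decrease, and may not exceed $t+1$. If some edge of $M$ is now unblocked, contract it and go to step 1.

4. **Pinning:** Let $J$ be the set of unmatched sinks with $a(j)\le c$, and let $P=\bigcup_{j\in J}P_j$. Contract the edges of $M$ at $P$, discard the parcels with origin in $P$, and delete $J$. Replace the remaining path parcels by pinned parcels, so that each sink receiving any of them has load at most $t+1$. Delete every sink with $a(s)>t+1$.

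*Phase 2.*

5. **Contraction:** Compute a light matching $M$. If every sink is matched, change to a cheapest routing that has the same loads and only pinned parcels. Contract an unblocked edge of $M$ and repeat step 5.

6. **Sink deletion:** Otherwise, let $j$ be an unmatched sink.
   - If $a(j)\ge c$, re-pin each parcel at $j$ to the partner of its origin, and delete $j$.
   - If $a(j)<c$, contract the edges of $M$ at $P_j$, discard the parcels with origin in $P_j$, and delete all of $Q_j$.

   Go to step 5.

**Theorem 7.** *Let $G$ be $\ell$-connected to its $k$ sinks, where $1\le\ell\le k$. Suppose that $G$ admits a flow of congestion at most 1 and that all demands are at most $\delta\in(0,1]$. Then MIXEDCONFLUENT finds a confluent flow of congestion at most $\Gamma(k,\ell,\delta)$. On rational input it runs in polynomial time.*

We treat the steps in order. Observe first that $M$ is never empty, because a node with a parcel can reach a sink.

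**Lemma 8 (Draining).** *The routing required in step 2 exists.*

*Proof.* Give each parcel at a sink of $Q_j$ an *access node*: its origin if it is pinned, and the last non-sink of its path otherwise. This node lies in $P_j$, by Lemma 5(b) in the first case and by definition in the second. The parcels with a given access node weigh at most 1 in total. Any part of such a parcel may be redirected to the partner of its access node, by re-pinning it or by changing its last edge.

Consider the redirections that satisfy $r'(s)\ge\min\{r(s),1\}$ on $Q_j\setminus\{j\}$. They form a non-empty polytope. Choose one that maximizes the weight located at the partner of its access node.

If $r'(j)>0$, or if $r'(s)>1$ for some $s\in Q_j\setminus\{j\}$, then that sink holds a parcel whose access node has a different partner. Redirecting a little of this parcel contradicts maximality. $\square$

The only unmatched sink in $Q_j$ is $j$, so draining one sink does not refill another. Hence, from the end of step 2 to the start of step 4,
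$$\text{every unmatched sink } j \text{ with } r(j)>0 \text{ has } a(j)>t. \tag{1}$$

**Lemma 9 (Contraction).** *In step 3, either some edge of $M$ is unblocked or every matched sink has load $t+1$. In step 5, if every sink is matched, then some edge of $M$ is unblocked.*

*Proof.* Suppose that every edge of $M$ is blocked. For each matched sink $s$, choose a parcel that blocks its matching edge, and let $\pi(s)$ be the sink at which this parcel is located.

Suppose that $\pi$ has a cycle, possibly of length one. For each $s$ on the cycle, move a small weight $\varepsilon$ from $\pi(s)$ to $s$ by Lemma 6. The parcels involved are distinct, the loads are unchanged, and the cost falls. This is a contradiction. If every sink is matched, then $\pi$ must have a cycle, which settles step 5.

In step 3, it follows that for each matched $s$ the sequence $s,\pi(s),\pi^2(s),\dots$ reaches an unmatched sink. Making the same moves along this sequence lowers the cost. It raises $b(s)$ by $\varepsilon$, lowers the load of the unmatched sink by $\varepsilon$, and changes no other load. This must be forbidden, so $b(s)=t+1$. $\square$

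The harmonic numbers come from the following family of potentials. For $0\le x\le t$, let
$$\Phi(x)=\sum_{s:\,a(s)>x}\bigl(b(s)-x-1\bigr)+\sum_{s:\,a(s)\le x}\bigl(r(s)-1\bigr)^+ .$$

**Lemma 10 (Invariants).** *Until step 4 begins, $b(s)\le t+1$ for all $s$, and $\Phi(x)\le0$ for all $x\in[0,t]$.*

*Proof.* Both statements hold initially, since $b(s)\le1$.

*Draining $j$.* By Lemma 5(a), every $s\in Q_j$ has $a(s)\le a(j)\le t$. Its new load is therefore at most $t+1$. If $a(j)\le x$, then all of $Q_j$ belongs to the second sum, and its terms become zero. If $a(j)>x$, then up to terms that do not depend on $r$, the contribution of $Q_j$ to $\Phi(x)$ is
$$\sum_{s\in Q_j}r(s)-\sum_{s\in Q_j:\ a(s)\le x}\min\{r(s),1\}.$$
The first sum is unchanged. The second does not involve $j$, so it does not decrease.

*Rerouting in step 3.* The bound on the loads is imposed explicitly. By (1), weight leaves only sinks with $a(j)>t\ge x$, and each unit that leaves lowers $\Phi(x)$ by one. Each unit that arrives elsewhere raises $\Phi(x)$ by at most one.

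*Contracting $(p,s)$.* The loads are unchanged and $r(s)$ does not increase. So the term of $s$ does not increase if it stays in the same sum. Otherwise $a(s)$ was at most $x$ and now exceeds $x$. The new term $b(s)-x-1$ is then at most the old value of $r(s)-1$. $\square$

**Lemma 11 (Total excess).** *Until step 4 begins, $\sum_s(b(s)-t)^+\le\ell$.*

*Proof.* Let $X(x)=\sum_s(b(s)-x)^+$, and let $\nu(x)$ be the number of sinks with $b(s)>x$. For $x\in[0,t]$,
$$X(x)-\nu(x)=\sum_{s:\,b(s)>x}\bigl(b(s)-x-1\bigr)\le\Phi(x)\le0 .$$
The first inequality holds term by term, since $b(s)-x-1\le r(s)-1$ whenever $a(s)\le x$.

Put $x_i=H_k-H_i$. We show that $X(x_i)\le i$ for $i=k,k-1,\dots,\ell$. First, $X(0)=d(V)\le k$, where $d(V)$ is the original total demand.

Now let $i>\ell$, and suppose that $X(x_i)\le i$ but $X(x_{i-1})>i-1$. Throughout $[x_i,x_{i-1}]$ we have $\nu(x)\ge X(x)>i-1$, and hence $\nu(x)\ge i$. This interval has length $1/i$, so
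$$X(x_{i-1})=X(x_i)-\int_{x_i}^{x_{i-1}}\nu(x)\,dx\le i-1,$$
a contradiction. Taking $i=\ell$ proves the lemma. $\square$

For the second phase we use the potential $\Psi=\sum_{s\in S}(b(s)-c)^+$, summed over the sinks still present.

**Lemma 12 (Pinning).** *Step 4 can be carried out. Every sink it deletes has $a(s)\le c+\delta$, and it leaves a routing with only pinned parcels and $\Psi\le\delta$.*

*Proof.* Let $K=S\setminus J$, and let $r$ and $b$ denote the values at the start of the step. By Lemma 9, the matched sinks have load $t+1$. The unmatched sinks in $K$ have load greater than $c$. So every $s\in K$ satisfies $b(s)-t>1-\delta/\ell$, and at least one satisfies $b(s)-t=1$. If $|K|\ge\ell+1$, then
$$\sum_s(b(s)-t)^+>1+\ell\left(1-\frac\delta\ell\right)\ge\ell,$$
contradicting Lemma 11. Thus $|K|\le\ell$.

By (1), each $j\in J$ satisfies $r(j)\le(b(j)-t)^+$. Using Lemma 11 again,
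$$\sum_{s\in K}b(s)+\sum_{j\in J}r(j)\le|K|\,t+\ell. \tag{2}$$
The left side is the total demand of the trees at $K$ and of all nodes of $U$.

Now perform the contractions and delete $J$. By Lemma 5(a), the sinks in $J$ and the partners of $P$ had $a(s)\le c$. Each partner receives one node, so it now has $a(s)\le c+\delta$.

By Lemmas 5(c) and 3(a), the remaining non-sinks keep their connectivity and their essential sinks. By Lemma 5(b), their pinned parcels lie outside $\bigcup_{j\in J}Q_j$. These parcels therefore remain valid, and they lie at sinks whose trees have not changed.

For $s\in K$, let $b^\circ(s)$ be the new value of $a(s)$ plus the weight of these pinned parcels at $s$. Then $b^\circ(s)\le t+1$, unless $s$ is a partner of $P$. A partner of $P$ holds none of these parcels.

Suppose that some path parcel remains. Its origin has $\kappa\ge\ell\ge|K|$. So $|K|=\ell$, and every sink of $K$ is essential for the origin of every remaining path parcel. By (2), the total weight of these parcels is at most
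$$\ell(t+1)-\sum_{s\in K}b^\circ(s)\le\sum_{s\in K}\bigl(t+1-b^\circ(s)\bigr)^+ .$$
They can therefore be split and pinned as step 4 requires.

A sink with $a(s)>t+1$ is a partner of $P$ and holds no parcel. Deleting it keeps all pins valid, by Lemma 3(b). At most $\ell$ sinks remain, each with load at most $t+1=c+\delta/\ell$. Hence $\Psi\le\delta$. $\square$

**Lemma 13 (Sink deletion).** *Phase 2 maintains a routing with only pinned parcels and $\Psi\le\delta$. Every sink it deletes has $a(s)\le c+\delta$.*

*Proof.* Step 5 does not change the loads, so consider step 6. By Lemma 5(b), every parcel at a sink of $Q_j$ has its origin in $P_j$.

Suppose that $a(j)\ge c$. The re-pinning is valid, since each origin has an edge to its partner. It raises the terms of the other sinks in $\Psi$ by at most $r(j)$ in total. Deleting $j$ removes the term $b(j)-c\ge r(j)$. The pins stay valid by Lemma 3(b). Also $a(j)\le b(j)\le c+\delta$, since $\Psi\le\delta$.

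Suppose that $a(j)<c$. Every sink of $Q_j$ has $a(s)<c$ and receives at most one node, so it ends with $a(s)<c+\delta$. The parcels that remain are pinned outside $Q_j$. They stay valid through the contractions and the deletion of $j$, by Lemmas 5(c) and 3(a). They stay valid through the other deletions by Lemma 3(b). No remaining sink gains load. $\square$

**Proof of Theorem 7:** By Lemmas 8, 9, 12 and 13, every step can be carried out. Each iteration of either phase, apart from the one that executes step 4, removes a node from the graph. So there are at most $n+1$ iterations. Each takes polynomial time, as shown in Appendix B.

At termination, the marked edges form disjoint trees directed towards the original sinks, and these contain every node of positive demand. If the algorithm stops before step 4, every tree has demand at most $t+1\le c+\delta$, by Lemma 10. Otherwise, the trees of the deleted sinks have demand at most $c+\delta$ by Lemmas 12 and 13. The other trees obey the same bound because $\Psi\le\delta$. Since $c+\delta=\Gamma(k,\ell,\delta)$, the proof is complete. $\square$

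**Corollary 14.** *In a graph that is $\ell$-connected to $k$ sinks, a confluent flow of congestion at most*
$$(1+H_k-H_\ell)\,C+\left(1-\tfrac1\ell\right)d_{\max}\ \le\ \left(2+H_k-H_\ell-\tfrac1\ell\right)C$$
*can be found in polynomial time. The factor $2+H_k-H_\ell-1/\ell$ is the exact worst-case ratio of confluent to splittable congestion in such graphs. For each fixed $k\ge2$ and $\ell\le k$, no polynomial-time algorithm has a smaller approximation ratio in directed graphs unless P = NP.*

*Proof.* Compute $C$ by linear programming, divide all demands by $C$, and apply Theorem 7 with $\delta=d_{\max}/C$. The confluent optimum is at least $C$. The two lower bounds are Theorems 1 and 2 with $\delta=1$. $\square$

## A Proofs for Section 4.1

We use two observations.

First, a fan in a graph obtained by contractions and deletions lifts to a fan with the same ends in the earlier graph. To see this, continue each path inside the tree that it reaches. In particular, $\kappa(v)$ never increases.

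Second, for $A,B\subseteq U$ and every node $w$,
$$\mathbf 1[w\in N(A\cap B)]+\mathbf 1[w\in N(A\cup B)]\le\mathbf 1[w\in N(A)]+\mathbf 1[w\in N(B)]. \tag{3}$$
Indeed, $\mathbf 1[w\in N(B)]=\mathbf 1[w\in B\cup N(B)]-\mathbf 1[w\in B]$ is a submodular function of $B$ minus a modular one. Summing (3) over $w$ shows that if $A$ and $B$ are tight for $v$, then so are $A\cap B$ and $A\cup B$. In that case, (3) holds with equality for every $w$.

**Proof of Lemma 3:** For (a), suppose that $s$ is deleted or ceases to be essential. Then the new graph has a fan of size $\kappa(v)$ that avoids $s$. Lifting it contradicts the assumption that $s$ was essential.

For (b), let $s'$ be the deleted sink. If $s'$ is not essential for $v$, apply (a). Otherwise take tight sets $A$ and $B$ with $s\in N(A)$ and $s'\in N(B)$. Their union is tight and has both sinks as neighbors. Deleting $s'$ lowers both $\kappa(v)$ and $|N(A\cup B)|$ by one. So $A\cup B$ is still tight, and it still has $s$ as a neighbor. $\square$

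**Proof of Lemma 4:** For $B\subseteq U\setminus\{p\}$, the contraction lowers $|N(B)|$ by one if $p,s\in N(B)$, and otherwise leaves it unchanged. So if $\kappa(v)$ falls, it falls by exactly one, and the graph before the contraction has a set $B$, tight for $v$, with $p,s\in N(B)$. This proves (a).

In (b), $\kappa(v)$ must fall, by Lemma 3(a). Take $B$ as above. Let $A$ be tight for $v$ with $s'\in N(A)$ and $|A|=\alpha(v,s')$.

Suppose that $p\notin A$. Then $A\cup B$ is tight and has $p$, $s$ and $s'$ among its neighbors. It therefore remains tight after the contraction, so $s'$ remains essential, a contradiction.

Hence $p\in A$, and so $s\in N(A)$. Since also $s\in N(B)$, equality in (3) gives $s\in N(A\cap B)$. The set $A\cap B$ is tight and omits $p$. Thus $\alpha(v,s)\le|A\cap B|<|A|$. $\square$

**Proof of Lemma 5:** Every node of $P_j$ is matched, since $M$ has no augmenting path, and its partner lies in $Q_j$. Conversely, each sink of $Q_j\setminus\{j\}$ is reached through its matching edge. So $M$ matches $P_j$ onto $Q_j\setminus\{j\}$.

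For $s\in Q_j$, switching along an alternating path from $j$ to $s$ gives a maximum matching $M_s$. It matches $P_j$ onto $Q_j\setminus\{s\}$ and agrees with $M$ elsewhere. Since $M$ is light, $a(s)\le a(j)$. This proves (a).

For (b), take $s\in Q_j$ and a maximum fan from $v\in U\setminus P_j$. Stop each path that meets $P_j$ at its first node in $P_j$, and complete it by the edge of $M_s$ at that node. The paths that do not meet $P_j$ end outside $Q_j$. We obtain a fan of the same size that avoids $s$.

For (c), do the same with $P$ and $M$ in place of $P_j$ and $M_s$. The resulting maximum fan avoids $J$, and it leaves nodes of $P$ only along edges of $M$. It therefore survives the contractions and deletions. $\square$

## B Running time

The values $\kappa(v)$ and the essential sinks are found by maximum flow computations. If $s$ is essential for $v$, then the tight sets $B$ with $s\in N(B)$ are exactly the minimizers of $|N(B)\setminus\{s\}|$ over $v\in B\subseteq U$. The smallest of them corresponds to the minimum node cut closest to $v$ in $G-s$, and this gives $\alpha(v,s)$. A light matching is a minimum-cost maximum matching. Whether an edge is blocked can be tested by repeating these computations in the contracted graph.

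Routings correspond to flows in the following network.

- Split each $u\in U$ into $u^{\rm in}$ and $u^{\rm out}$, joined by an arc of capacity $1-d(u)$ and cost 0.
- Each edge of $G$ becomes an arc from the out-copy of its tail to the in-copy of its head, or to the head itself if that is a sink. The arc costs 0 if the edge is in $M$, and 1 otherwise.
- For each $v\in U$, add a source with supply $d(v)$. Join it to each sink essential for $v$, at the corresponding pinning cost. If $\kappa(v)\ge\ell$ and path parcels are permitted, also join it to $v^{\rm out}$ at cost $n+1$.

Decomposing a flow in this network into simple paths, and discarding cycles, gives a routing with polynomially many parcels and no larger cost.

The initial routing and the routings in steps 2, 3 and 5 are thus feasible or minimum-cost flows, with lower and upper bounds on the amounts reaching the sinks. The pinning in step 4 can be done greedily.

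Let $L$ be a common denominator of the demands and of $t$ and $c$. It has polynomially many bits. By the integrality of network flows, all parcel weights and loads can be kept as multiples of $1/L$. Every iteration therefore takes polynomial time.
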